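# Downlink-Uplink Scheduling of Many Wireless Control Loops: The Scaling Law of a Half-Duplex Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a wireless networked control system in which one half-duplex controller serves $N$ unstable plants, so that in each slot all frequency channels carry traffic in the same direction. For one plant, Huang et al. showed that half-duplex operation does not shrink the stability region. We show that a stricter limit appears as $N$ grows.

The plants are linear and finite-step controllable, with Gaussian disturbances and perfectly measured states. Real-valued packets cross Markov erasure channels that are independent across plants. For identical plants that can each be stabilized, the minimum average cost per plant, over all schedulers, encoders and control laws, is $N^{\max\{\kappa-1,0\}+o(1)}$. It is bounded in $N$ iff $\kappa<1$. For static channels with error probabilities $p_s,p_c$ and a plant with spectral radius $\rho$,
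$$\kappa=\frac{2\ln\rho}{\ln(1/p_s)}+\frac{2\ln\rho}{\ln(1/p_c)},$$
whereas stability only requires each term to be below one. The lower bound holds even if all packet losses are known in advance, and the matching policy needs only acknowledgments. If $N^\mu$ channels can be reversed, $0\le\mu<1$, the exponent is multiplied by $1-\mu$.

For identical one-step controllable plants on dedicated channels, none of which can be reversed, fixed periodic frames are asymptotically optimal. If in addition the channels are static with $p_s=p_c$, so is plain alternation.

## I. Introduction

In Industrial Internet of Things (IIoT) applications, one edge controller is expected to close a large number of loops over the air. Each loop of such a wireless networked control system (WNCS) needs an uplink for measurements and a downlink for commands, and both lose packets. The classical theory of control over lossy links lets the two directions operate simultaneously [2]. A practical radio is half-duplex (HD) and must choose between them.

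Huang, Liu, Li, Vucetic and Savkin [1] studied this choice for one plant. Related single-loop problems appear in [3], [4], and for an HD relay in [5]. For static channels, [1] proves that the plant can be stabilized iff $\max\{p_s,p_c\}\rho^2<1$, which is also the full-duplex (FD) condition. The proof uses a *persistent* policy, which retries each direction until it succeeds. The round-robin policy needs the stronger condition $\max\{p_s,p_c\}\rho^4<1$. The case of an HD controller serving many plants is left there as future work.

Later work on several plants gives stability conditions and learning-based schedulers for a fixed number of plants [6]–[8]. The uplink-downlink model of [6] chooses the direction of each frequency channel separately. One HD radio cannot do this: while it transmits on one channel, it hears none of the others. Moreover, stability for each fixed $N$ does not say whether the quality of control survives as plants are added.

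In this paper, we impose a common direction on all channels and determine how the optimal cost per plant depends on $N$. The main contributions are as follows.

- **A scaling law.** We introduce a *duplex load* $\kappa$ for finite-state Markov channels that are independent across plants. For identical, finite-step controllable plants that can each be stabilized, the optimal cost is bounded in $N$ iff $\kappa<1$, and is $N^{\kappa-1+o(1)}$ otherwise.
- **The value of partial FD operation.** In the same setting, reversing $N^\mu$ channels changes the exponent to $(1-\mu)(\kappa-1)^+$. Reversing any fixed positive fraction of the channels keeps the cost bounded throughout the stability region.
- **The asymptotically optimal scheduler.** For identical one-step controllable plants on dedicated channels, the optimal HD cost converges to the infimum over fixed periodic frames. For static channels with $p_s=p_c$, round robin attains this infimum, so the condition $p_s\rho^4<1$ is necessary for bounded cost under every policy. In contrast, on static channels the direct extension of the persistent policy costs at least $N^{\kappa-o(1)}$.
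- **Extensions.** The lower bound holds for finitely many classes of plants. It is matched if one channel per class can be reversed, or if every link is reliable enough for the most unstable plant. The HD exponent is unchanged when the number of channels is only a fixed fraction of $N$.

The closest precedent for the static threshold is due to Ishii [9, Proposition 4.3], who bounds the loss probabilities tolerated by one plant under a *prescribed periodic* schedule. Optimizing the slot shares in those bounds gives the inequality $\kappa<1$. What is new here is that this inequality binds every adaptive policy in a large system, together with the exact growth exponent when it fails. That feedback loses its value in a large-population limit is a familiar principle for finite-horizon and discounted problems [10]. Our cost is an unbounded long-term average, and beyond the threshold it is dominated by a vanishing fraction of the plants.

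The remainder of the paper is organized as follows. Section II gives the model and Section III defines the duplex load. Section IV presents the scaling law, Section V treats the optimal policy for identical plants, and Section VI considers shared channels. Section VII evaluates examples and Section VIII concludes.

*Notations:* $\rho(A)$ and $\|A\|$ are the spectral radius and spectral norm, and $x^+=\max\{x,0\}$. The length of a word $\mathbf a$ is $|\mathbf a|$, and $\mathbf a^j$ is its $j$-fold repetition. The letter $C$ denotes positive constants that may change from line to line. They do not depend on time, on the number of plants or on the number of reversed channels.

## II. System Model

### A. Dynamic Plants

There are $N$ plants in $G$ classes. Each class contains at least $\eta N$ plants, where $G$ and $\eta>0$ are fixed. The plants are *identical* if $G=1$. Plant $i$ of class $g$ evolves as
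$$x_{i,k+1}=A_gx_{i,k}+B_gu_{i,k}+w_{i,k},\qquad x_{i,0}=0. \tag{1}$$
The disturbances are independent, zero-mean and Gaussian with positive definite covariance $R_g$. We assume
$$h_g\triangleq2\ln\rho(A_g)>0.$$
As in [1], the plants are $v$-step controllable: there are gains $K_g$ with $(A_g+B_gK_g)^v=0$.

Let $g(i)$ be the class of plant $i$. For positive definite weights $Q_g$, the average cost per plant is
$$J=\limsup_{T\to\infty}\frac1T\sum_{k=1}^{T}\mathbb E[Z_k],\qquad Z_k\triangleq\frac1N\sum_{i=1}^Nx_{i,k}^\top Q_{g(i)}x_{i,k}. \tag{2}$$
We drop the indices $i$ and $g$ when they are clear.

### B. HD Operation of the Controller

Each plant has its own frequency channel, except in Section VI. In slot $k$ the controller selects a direction $a_k\in\{1,2\}$, where $1$ is the uplink and $2$ is the downlink. It also selects a set $S_k$ of at most $m$ plants. The plants in $S_k$ use the opposite direction, and all others use $a_k$.

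The HD controller is the case $m=0$. The case $m>0$ describes a radio that can operate a subband in the reverse direction.

### C. Wireless Channels

Plant $i$ has a stationary, irreducible, finite-state Markov chain $H_{i,k}$ with row-stochastic transition matrix $D_g$. The chains are independent across plants. One chain describes both links of a plant, so the two links may be correlated.

The indicators $\delta_{i,k}$ and $\gamma_{i,k}$ equal one if an uplink packet or a downlink packet, respectively, would be received in slot $k$. Given the chains, the pairs $(\delta_{i,k},\gamma_{i,k})$ are independent, with a law determined by the class and by $H_{i,k}$. All channel variables are independent of the disturbances.

Let the vectors $\omega_g$ and $\xi_g$ list the uplink and downlink error probabilities of the channel states. Define the outage exponents
$$\ell_{s,g}=-\ln\rho\big(\mathrm{diag}(\omega_g)D_g\big),\qquad \ell_{c,g}=-\ln\rho\big(\mathrm{diag}(\xi_g)D_g\big),$$
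which are assumed positive and finite. The *link loads* are
$$\kappa_s=\max_g\frac{h_g}{\ell_{s,g}},\qquad \kappa_c=\max_g\frac{h_g}{\ell_{c,g}}. \tag{3}$$
In the *static channel scenario* each chain has one state, so $\ell_s=\ln(1/p_s)$ and $\ell_c=\ln(1/p_c)$.

### D. Scheduling and Control Policies

An *admissible* policy has the following information structure.

1. The uplink packet of sensor $i$ in slot $k$ may contain the whole record $x_{i,0},\dots,x_{i,k}$.
2. The schedule $(a_k,S_k)$ and the downlink packets of slot $k$ are measurable functions of the uplink packets received before slot $k$.
3. The input $u_{i,k}$ is a measurable function of the packets received by actuator $i$ up to and including slot $k$, and of their arrival times.

All these functions may also depend on independent shared randomness and on the entire channel realization, *including its future*. Let $J_{N,m}$ be the infimum of (2) over admissible policies, and let $J_N=J_{N,0}$.

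Our upper bounds use the much smaller class of *ACK-based* policies. Their schedule depends only on the outcomes of past transmissions, and each sensor sends its current state. The controller predicts the state as $\hat x_k$ from the latest sample and the applied inputs. Following [1], it sends the commands $K(A+BK)^j\hat x_k$, $0\le j<v$. The actuator plays out the latest sequence received and then applies zero. The results below therefore hold for every policy class between these two.

## III. Analysis of the Downlink-Uplink Scheduling

### A. Loop Age and Plant Cost

A loop *closes* in an interval of slots if the interval contains a successful uplink transmission followed, possibly later, by a successful downlink transmission of that plant.

Let $\sigma_k$ be the latest slot with an uplink success that is followed by a downlink success before slot $k$. Set $\sigma_k=0$ if there is none. The *loop age* is $\phi_k=k-\sigma_k$. Define
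$$F(j)=\sum_{l=0}^{j-1}A^lR(A^l)^\top,\qquad c(j)=\mathrm{Tr}(QF(j)),\qquad \Delta(j)=c(j+1)-c(j).$$
Since $Q$ and $R$ are positive definite, $\Delta(j)$ lies between two positive multiples of $\|A^j\|^2$. Hence, for each $\theta>h$,
$$\Delta(j)\ge C^{-1}e^{hj},\qquad c(j)\le Ce^{\theta j}. \tag{4}$$

**Lemma 1.** *Under an ACK-based policy,*
$$\mathbb E\,c(\phi_k)\le\mathbb E[x_k^\top Qx_k]\le C\sum_{j=0}^{\min\{v,k\}-1}\mathbb E\,c(\phi_{k-j}).$$
*The first inequality is an equality if $v=1$.*

*Proof.* Condition on the channels, which fixes the schedule. The inputs before slot $k$ do not depend on $w_l$ for $l\ge\sigma_k$. These disturbances contribute an independent term of covariance $F(\phi_k)$ to $x_k$, which gives the first inequality.

The predictive rule applies $u_{k-1}=K(x_{k-1}-e_{k-1})$, where $e_{k-1}=\sum_{l=\sigma_k}^{k-2}A^{k-2-l}w_l$. This remains true after the buffer empties, because $(A+BK)^v=0$. Thus
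$$x_k=(A+BK)x_{k-1}+(w_{k-1}-BKe_{k-1}).$$
The last term has second moment at most $Cc(\phi_k)$. Iterating $v$ times gives the second inequality. If $v=1$, then $x_k=w_{k-1}+Ae_{k-1}$ has covariance $F(\phi_k)$, as in [1]. ∎

### B. Frames and the Duplex Load

A *frame* is a finite word $\mathbf a$ over $\{1,2\}$. Let $f_g(\mathbf a)$ be the probability that a class-$g$ loop does not close in $|\mathbf a|$ slots scheduled according to $\mathbf a$. Let $\bar f_g(\mathbf a)$ be the maximum of this probability over the initial channel state.

Let $\pi_0$ be the smallest stationary probability of any channel state. Then
$$\pi_0\bar f_g\le f_g\le\bar f_g,\qquad \bar f_g(\mathbf a\mathbf a')\le\bar f_g(\mathbf a)\bar f_g(\mathbf a'). \tag{5}$$
The last inequality follows from the Markov property, since a loop that does not close in $\mathbf a\mathbf a'$ closes in neither part.

**Definition 1 (Duplex load).** The load of a nonempty frame and the duplex load are
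$$\kappa(\mathbf a)=\max_g\frac{h_g|\mathbf a|}{\ln(1/\bar f_g(\mathbf a))},\qquad \kappa=\inf_{\mathbf a}\kappa(\mathbf a), \tag{6}$$
where a zero denominator gives $+\infty$.

**Proposition 1.** *We have $\max\{\kappa_s,\kappa_c\}\le\kappa\le\kappa_s+\kappa_c$. In the static channel scenario, $\kappa=\kappa_s+\kappa_c$.*

*Proof.* The largest probability of $j$ consecutive uplink losses, over the initial state, is
$$\big\|(\mathrm{diag}(\omega)D)^j\big\|_\infty=e^{-\ell_sj+o(j)},\quad\text{and it is at least }e^{-\ell_sj}. \tag{7}$$
The same holds for the downlink. A loop cannot close while one of its links is in outage, which gives the lower bound.

Let $\alpha=\kappa_s/(\kappa_s+\kappa_c)$. The frame with $\lceil\alpha L\rceil$ uplink slots followed by $\lceil(1-\alpha)L\rceil$ downlink slots has
$$\bar f_g\le e^{-\alpha\ell_{s,g}L+o(L)}+e^{-(1-\alpha)\ell_{c,g}L+o(L)}.$$
Letting $L\to\infty$ gives the upper bound.

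For static channels, any frame of length $L$ with uplink share $\alpha$ has $\bar f_g\ge\max\{p_{s,g}^{\alpha L},p_{c,g}^{(1-\alpha)L}\}$. Its load is therefore at least $\max\{\kappa_s/\alpha,\kappa_c/(1-\alpha)\}\ge\kappa_s+\kappa_c$. ∎

Channel memory can make $\kappa$ smaller than $\kappa_s+\kappa_c$.

**Proposition 2.** *Let the plants be identical. Let each link be an on-off Markov chain with stationary off-probability $\bar p\in(0,1)$ and second eigenvalue $\lambda\in[0,1)$. Let the two links of a plant be either independent or equal. With $p_j=\bar p+(1-\bar p)\lambda^j$,*
$$\kappa_s=\kappa_c=\frac{h}{\ln(1/p_1)},\qquad \kappa=\frac{2h}{\ln(1/p_2)}.$$

*Proof.* The number $p_j$ is the probability that a link is off $j$ slots after being off. The first formula is immediate.

Suppose a loop does not close in $(12)^j$. Then, for some $0\le l\le j$, its first $l$ uplink packets and its last $j-l$ downlink packets are lost. So $\bar f((12)^j)\le(j+1)p_2^{j-2}$, which gives the upper bound on $\kappa$.

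The sequence $p_j$ is log-convex with $p_0=1$. For $\zeta=p_2/p_1\le1$, this gives $p_j\ge p_2\zeta^{j-2}$ and $p_2\le\zeta^2$. In a frame of length $L$, one direction is used $n\le L/2$ times, with gaps summing to at most $L$. If $n=0$ the loop cannot close. Otherwise these $n$ packets are all lost with probability at least
$$\bar p\,(p_2/\zeta^2)^{n-1}\zeta^L\ge\bar p\,p_2^{L/2}.$$
Apply this to $\mathbf a^j$, use (5), and let $j\to\infty$. It follows that $\bar f(\mathbf a)\ge p_2^{|\mathbf a|/2}$ for every frame. ∎

## IV. The Scaling Law of the Optimal Cost

### A. Main Result

We first record when the cost is infinite regardless of duplexing.

**Proposition 3.** *If $\max\{\kappa_s,\kappa_c\}\ge1$, then $J_{N,m}=\infty$ for all $N$ and $m$.*

*Proof.* Take a plant and one of its links with $h\ge\ell$. Let $Y_k$ be the number of consecutive slots just before $k$ in which this link would lose a packet. Given the channels, the inputs of the plant before slot $k$ do not depend on its last $Y_k$ disturbances. By (4) and (7),
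$$\mathbb E[x_k^\top Qx_k]\ge\mathbb E\,c(Y_k)\ge\sum_{j<k}\Delta(j)\,\pi_0e^{-\ell(j+1)}\longrightarrow\infty .\qquad∎$$

**Theorem 1.** *Assume $\max\{\kappa_s,\kappa_c\}<1$.*

*(i) If $\kappa<1$, periodic repetition of one fixed frame, with $m=0$, gives a cost that is bounded uniformly in $N$.*

*(ii) If $m=m(N)$ satisfies $\ln(m+1)/\ln N\to\mu\in[0,1)$, then*
$$\liminf_{N\to\infty}\frac{\ln J_{N,m}}{\ln N}\ge(1-\mu)(\kappa-1)^+. \tag{8}$$

*(iii) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $N$ and all $m\ge G$, an ACK-based policy achieves*
$$J\le C_\varepsilon\Big(1+\frac{N}{m+1}\Big)^{(\kappa-1)^++\varepsilon}. \tag{9}$$
*The same holds for $0\le m<G$ if*
$$\max_gh_g<\min_g\min\{\ell_{s,g},\ell_{c,g}\}. \tag{10}$$

*Proof.* See Appendix A for (ii), and Appendix B for (i) and (iii). ∎

For identical plants, (10) is the same as $\max\{\kappa_s,\kappa_c\}<1$, so no extra condition remains.

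**Corollary 1.** *For identical plants, $J_{N,m}$ is finite iff $\max\{\kappa_s,\kappa_c\}<1$. In that case, with $\mu$ as in Theorem 1,*
$$J_{N,m}=N^{(1-\mu)(\kappa-1)^++o(1)}.$$

For $N=1$, the first statement closes the gap between the two conditions of [1, Theorem 4]. It has the form familiar from remote estimation over Markov channels [7].

**Remark 1.** With one plant, a long outage is rare, and the controller can give almost every slot to the affected direction. With $N$ plants, any outage whose probability is well above $1/N$ is almost always in progress somewhere. The controller then faces urgent demands in both directions and must divide its time. Adaptation helps only against outages rarer than $1/N$. For identical plants, these begin at age about $(\kappa/h)\ln N$. A plant of that age costs about $N^\kappa$, which contributes $N^{\kappa-1}$ to the average.

**Remark 2.** If $m$ is any fixed positive fraction of $N$, then (9) gives a bounded cost, for large $N$, throughout the region $\max\{\kappa_s,\kappa_c\}<1$. This resembles the effect of a small amount of resource pooling in queueing systems [11]. By (8), $N^\mu$ reversed channels with $\mu<1$ do not suffice when $\kappa>1$.

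### B. The Frame-and-Rescue Policy

The policy behind (9) uses a frame $\mathbf a$ whose load is close to $\kappa$. It operates on a group of at most $n$ plants, $n\ge2$, in *rounds*. Put
$$q_g=\bar f_g(\mathbf a),\qquad \tau_g=\Big\lceil\frac{(1+\varepsilon)\ln n}{\ln(1/q_g)}\Big\rceil. \tag{11}$$
Each plant has a counter, initially zero. A round has two steps.

1. **Frame.** All plants in the group follow $\mathbf a$. A plant whose loop closes resets its counter. Every other plant *fails* and increments its counter.
2. **Rescue.** The plants whose counters have reached $\tau_g$ are handled one at a time. The uplink is repeated until it succeeds, then the downlink is repeated until it succeeds, and the counter is reset.

A rescue is one cycle of the persistent policy of [1].

If $m<G$, all plants form one group. A rescue then dictates the common direction $a_k$, and no channel is reversed.

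If $m\ge G$, each class is split evenly into $\lfloor m/G\rfloor$ groups, and the common direction repeats $\mathbf a$ without interruption. A plant under rescue is placed in $S_k$ whenever it needs the opposite direction. After a rescue, its group waits for the next frame boundary, and we count this wait as part of the rescue. Each group uses at most one reversed channel.

## V. Identical Plants: Asymptotically Optimal Transmission-Scheduling Policy

In this section $G=1$ and $m=0$.

### A. Optimality of Fixed Frames

Let $J(\mathbf a)$ be the cost of the ACK-based policy that repeats $\mathbf a$ periodically. It does not depend on $N$.

**Theorem 2.** *If $\kappa<1$, then $\sup_NJ_N<\infty$. If $\kappa\ge1$, then $J_N\to\infty$. For one-step controllable plants,*
$$\lim_{N\to\infty}J_N=\inf_{\mathbf a}J(\mathbf a). \tag{12}$$

*Proof.* See Appendix C. ∎

Thus, for one-step controllable plants with $\kappa<1$, a scheduler gains nothing in the limit from using ages, measured states or even future packet losses.

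### B. Optimality of the Round-Robin Policy

For symmetric static channels, (12) can be solved exactly. The convexity argument is in the spirit of Hajek's work on evenly spaced sequences [12].

**Theorem 3.** *Consider one-step controllable plants and static channels with $p_s=p_c=p$. The round-robin frame $12$ attains the infimum in (12), and*
$$\lim_{N\to\infty}J_N=\sum_{l\ge0}p^l\Big[\Big(1+\frac{l(1-p^2)}{2p}\Big)\Delta(2l)+\big(1+l(1-p)\big)\Delta(2l+1)\Big]. \tag{13}$$
*This limit is finite iff $p\rho^4(A)<1$.*

*Proof.* For $j<k$, we have $\phi_k>j$ iff the loop does not close in the $j$ slots before $k$. By Lemma 1,
$$J(\mathbf a)=\sum_{j\ge0}\Delta(j)\,\mathbb E f(a_1\cdots a_j), \tag{14}$$
where $a_1a_2\cdots$ is the periodic schedule started at a uniformly random phase. We show that alternation minimizes every term.

Let $U$ be the number of ones in $a_1\cdots a_j$. Let $X_k$ be the number of ones before position $k$ plus the number of twos after it. Conditioning on the first uplink success, and separately on the last downlink success, gives
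$$f=p^{U}+(1-p)\sum_{k:a_k=1}p^{X_k}=p^{j-U}+(1-p)\sum_{k:a_k=2}p^{X_k}.$$
The average of the two expressions is
$$f=\frac{p^U+p^{j-U}}2+\frac{1-p}2\sum_{k=1}^jp^{X_k}.$$

If the frame has uplink share $\alpha$, then $\mathbb EX_k=\alpha(k-1)+(1-\alpha)(j-k)$. The average of this over $k$ is $(j-1)/2$, whatever $\alpha$ is. Let $\chi$ be the piecewise linear interpolation of $x\mapsto p^x$ at the integers. It is convex, so Jensen's inequality gives
$$\mathbb Ef\ge\chi\Big(\frac j2\Big)+\frac{(1-p)j}{2}\,\chi\Big(\frac{j-1}2\Big). \tag{15}$$

Under alternation, $U$ and $j-U$ are integers nearest to $j/2$. Also, $X_k$ equals the number of ones in $a_1\cdots a_{j-1}$, which is an integer nearest to $(j-1)/2$. Hence (15) holds with equality.

Evaluating (15) at $j=2l$ and $j=2l+1$ gives (13). Finiteness follows from Theorem 2 and Proposition 1. ∎

### C. Persistent Policy: A Benchmark

The direct extension of the persistent policy listens until every sensor has been heard, and then transmits until every actuator has been reached.

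**Proposition 4.** *In the static channel scenario, this policy has cost at least $N^{\kappa-o(1)}$.*

*Proof.* The phase lengths are independent, and each is a maximum of $N$ geometric variables. They have mean $O(\ln N)$. With probability tending to one, they exceed $(1-\varepsilon)\ln N/\ell_s$ and $(1-\varepsilon)\ln N/\ell_c$, respectively.

At the end of an uplink phase, every loop age is at least the combined length of that phase and the preceding downlink phase. By the strong law of large numbers, all ages exceed $(1-\varepsilon)(\kappa/h)\ln N$ in a long-run fraction at least $1/(C\ln N)$ of the slots. Fatou's lemma, Lemma 1 and (4) give $J\ge N^{(1-\varepsilon)\kappa}/(C\ln N)$. ∎

**Remark 3.** For one plant, the persistent policy is found to be close to optimal in [1], and round robin is much worse. For many plants the ranking reverses. In the setting of Theorem 3 with $p\rho^4(A)<1$, round robin becomes optimal while the persistent cost diverges.

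## VI. Extension to Shared Frequency Channels

Suppose now that $m=0$ and that at most $M$ plants can be served in a slot. The loss process of a plant is assumed not to depend on the frequency assigned to it.

**Theorem 4.** *Let $M\ge N/r$ for a fixed integer $r$, and let $\max\{\kappa_s,\kappa_c\}<1$. The optimal cost is at least $N^{(\kappa-1)^+-o(1)}$. If (10) holds, it equals $N^{(\kappa-1)^++o(1)}$. If $\kappa<1$, it is bounded for all sufficiently large $N$, whether or not (10) holds.*

*Proof.* See Appendix D. ∎

## VII. Numerical Results

We evaluate the formulas for the one-step controllable plant of [1], with
$$A=\begin{bmatrix}1.1&0.2\\0.2&0.8\end{bmatrix},\qquad B=-I,\qquad Q=R=I.$$
Here $\rho^2(A)=1.44$ and $\Delta(j)=1.44^j+0.49^j$.

*Static channels.* Let $p_s=p_c=p$. Any fixed number of plants can be stabilized iff $p<1.44^{-1}\approx0.694$. The cost stays bounded in $N$ iff $p<1.44^{-2}\approx0.482$. The table gives rounded values and omits factors $N^{o(1)}$.

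| $p$ | $\kappa$ | Optimal cost as $N\to\infty$ | Round robin | Persistent, at least |
|---|---|---|---|---|
| 0.1 | 0.32 | 6.80 | 6.80 | $N^{0.32}$ |
| 0.4 | 0.80 | 70.7 | 70.7 | $N^{0.80}$ |
| 0.6 | 1.43 | $N^{0.43}$ | $\infty$ | $N^{1.43}$ |
| 0.68 | 1.89 | $N^{0.89}$ | $\infty$ | $N^{1.89}$ |

*Fading channels.* Take $\bar p=0.2$ and $\lambda=0.6$ in Proposition 2, so that $p_1=0.68$ and $p_2=0.488$. The link loads are the same as in the last row of the table, but $\kappa\approx1.02$. Two systems with the same single-plant stability margin can thus have growth exponents of about $0.02$ and $0.89$.

## VIII. Conclusions

We have determined how the optimal cost of an HD-controlled WNCS scales with the number of identical plants, for Markov channels that are independent across plants. Stability is decided by the larger link load. Bounded cost is decided by the duplex load, which for static channels is the sum of the two link loads. Beyond that threshold, a fixed frame with rare rescues attains the optimal growth exponent. Below it, fixed frames are asymptotically optimal for one-step controllable plants.

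We have not identified the subpolynomial factor in the cost, or the best frame for unequal links. For several classes with $m<G$, the exponent is not determined when (10) fails. Fading that is correlated across plants also remains to be studied.

## Appendix A: Proof of Theorem 1(ii)

### A. A Concentration Bound Valid for Every Policy

Fix a class $g$, a window of slots $t-T,\dots,t-1$ with $t\ge T$, and a deterministic schedule $\mathcal S=(a_k,S_k)$ on this window. Let $\mathbf a$ be its word of directions. Let $I$ be the set of class-$g$ plants that belong to none of its sets $S_k$.

For $i\in I$, define two slots as they would be under $\mathcal S$. The slot $d_i$ is the last one in the window with a downlink success. The slot $s_i$ is the last one in the window before $d_i$ with an uplink success. Either is set to $t-T$ if there is no such slot.

The pairs $(d_i,s_i)$ depend only on the channels and are independent and identically distributed. Denote their law by $\pi(d,s)$, and let $I_{d,s}=\{i\in I:(d_i,s_i)=(d,s)\}$. Under $\mathcal S$ we have $t-s_i=\min\{\phi_{i,t},T\}$. A loop that does not close in the window has $s_i=t-T$, so
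$$\sum_d\pi(d,t-T)\ge f_g(\mathbf a). \tag{16}$$

**Lemma 2.** *For every admissible policy, every $(d,s)$ and every $\varepsilon\in(0,1)$, the probability that the policy uses $\mathcal S$ in the window and*
$$\sum_{i\in I_{d,s}}x_{i,t}^\top Qx_{i,t}<(1-\varepsilon)\,|I|\,\pi(d,s)\,c(t-s) \tag{17}$$
*is at most $\exp(-\varepsilon^2|I|\pi(d,s)/6)$.*

*Proof.* Consider a *forced* system that follows the policy, except that its schedule in the window is overwritten by $\mathcal S$. Decision rules are extended arbitrarily to any new histories. When the policy uses $\mathcal S$, the two systems agree up to time $t$. It therefore suffices to bound the probability of (17) in the forced system.

Condition on the channels and the shared randomness, which fixes $I_{d,s}$. Let $\mathcal G$ be generated by all disturbances except the $w_{i,k}$ with $i\in I_{d,s}$ and $k\ge s$.

We claim that every uplink packet received before slot $d$ is $\mathcal G$-measurable. Suppose this holds for the packets received before a slot $k<d$. Then the schedule and all inputs up to slot $k$ are $\mathcal G$-measurable. So is the record $x_{i,0},\dots,x_{i,k}$, provided $i\notin I_{d,s}$ or $k\le s$. No sensor in $I_{d,s}$ delivers a packet in a slot $k$ with $s<k<d$. The claim follows by induction.

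Consequently, all downlink packets up to slot $d$ are $\mathcal G$-measurable. The actuators in $I_{d,s}$ receive nothing in slots $d+1,\dots,t-1$. For these plants, therefore,
$$x_{i,t}=y_i+e_i,\qquad e_i=\sum_{k=s}^{t-1}A^{t-1-k}w_{i,k},$$
where $y_i$ is $\mathcal G$-measurable. The $e_i$ are Gaussian with covariance $F(t-s)$, and are independent of each other and of $\mathcal G$.

Write $c=c(t-s)$ and $\pi=\pi(d,s)$. The variable $e_i^\top Qe_i$ has mean $c$ and second moment at most $3c^2$. For $z>0$,
$$\mathbb E\big[e^{-zx_{i,t}^\top Qx_{i,t}}\mid\mathcal G\big]\le\mathbb E\big[e^{-ze_i^\top Qe_i}\big]\le1-zc+\tfrac32z^2c^2 .$$
The first step follows by completing the square in the Gaussian integral. The second uses $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

Multiply over $I_{d,s}$ and average over its size, which is binomial with parameters $|I|$ and $\pi$. The Laplace transform of the sum in (17) is then at most $\exp\big(|I|\pi(-zc+\tfrac32z^2c^2)\big)$. Chernoff's bound with $zc=\varepsilon/3$ completes the proof. ∎

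### B. A Low-Cost Policy Yields a Frame of Low Load

The latest disturbance cannot be compensated, so $J_{N,m}$ is bounded away from zero. It thus suffices to prove the following statement: if $\beta>0$ and $J_{N,m}\le N^\beta$ for infinitely many $N$, then $\kappa\le1+\beta/(1-\mu)$.

Fix $\varepsilon\in(0,1-\mu)$ and take a large $N$ of this kind. Put
$$T_g=\Big\lceil\frac{(\beta+1-\mu)\ln N}{h_g}\Big\rceil,\qquad \Lambda=\lceil\ln^2N\rceil .$$
Choose a policy with cost below $2N^\beta$. There is a $k_0$ with $\sum_{t=k_0+1}^{k_0+\Lambda}\mathbb EZ_t\le2\Lambda N^\beta$. By Markov's inequality, with probability at least $1/2$,
$$Z_t\le4\Lambda N^\beta\quad\text{for all }k_0<t\le k_0+\Lambda. \tag{18}$$

Call a word $\mathbf a$ of length $T_g$ *weak for class $g$* if $f_g(\mathbf a)\ge N^{\mu-1+\varepsilon}$. Consider a window $t-T_g,\dots,t-1$ inside the slots $k_0,\dots,k_0+\Lambda-1$, and a schedule $\mathcal S$ on it whose word is weak for $g$.

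Since $\mu<1$, we have $|I|\ge\eta N-mT_g\ge\eta N/2$. By (16), some $d$ satisfies $\pi(d,t-T_g)\ge N^{\mu-1+\varepsilon}/T_g$. Apply Lemma 2 with parameter $1/2$. Outside an event of probability at most $\exp(-\eta N^{\mu+\varepsilon}/(48T_g))$, the use of $\mathcal S$ implies
$$Z_t\ge\frac{\eta N^{\mu-1+\varepsilon}}{4T_g}\,c_g(T_g)\ge\frac{N^{\beta+\varepsilon}}{C\ln N}>4\Lambda N^\beta .$$

For each class there are at most $\Lambda$ windows, and at most $\big(2(N+1)^m\big)^{T_g}$ schedules per window. The total number of choices is at most $\exp(N^{\mu+o(1)})$. The union of the exceptional events therefore has probability tending to zero.

Hence there is an outcome on which (18) holds and no exceptional event occurs. Let $\mathbf y$ be the word used on this outcome in slots $k_0,\dots,k_0+\Lambda-1$. No block of $T_g$ consecutive letters of $\mathbf y$ is weak for $g$. Cutting $\mathbf y$ into such blocks and using (5), we obtain, for every class,
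$$\bar f_g(\mathbf y)\le\big(N^{\mu-1+\varepsilon}/\pi_0\big)^{\lfloor\Lambda/T_g\rfloor}.$$
By Definition 1,
$$\kappa\le\kappa(\mathbf y)\le\frac{\beta+1-\mu}{1-\mu-\varepsilon}+o(1).$$
Letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

## Appendix B: Proof of Theorem 1(i) and (iii)

Choose a frame $\mathbf a$ of length $L$ and numbers $\theta_g>h_g$ such that
$$\kappa'\triangleq\max_g\frac{\theta_gL}{\ln(1/q_g)}<\kappa+\varepsilon,\qquad q_g=\bar f_g(\mathbf a). \tag{19}$$

### A. Proof of (i)

Take $\varepsilon$ so small that $\kappa'<1$, and repeat $\mathbf a$ periodically. Any $(j+1)L$ consecutive slots contain $j$ complete frames. Hence $\mathbb P[\phi_k>(j+1)L]\le q_g^j$. Since $e^{\theta_gL}q_g<1$, the claim follows from (4) and Lemma 1. ∎

### B. Proof of (iii)

We analyze one group under the frame-and-rescue policy. Its size is at most $n$, where we may take $2\le n\le C(1+N/(m+1))$. The *history* at a slot consists of all channel variables of earlier slots. Frames and rescues begin at stopping times, so the strong Markov property applies.

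**Step 1: Length of a rescue.** Let $\theta$ be the largest $\theta_g$ in the group. We can choose the $\theta_g$ so close to the $h_g$ that $\theta$ is below both outage exponents of every plant in the group. For $m\ge G$ this uses $\max\{\kappa_s,\kappa_c\}<1$, since a group contains only one class. For $m<G$ it uses (10).

A rescue consists of two waiting times with tails bounded by (7), plus fewer than $L$ further slots. Its length $\Gamma$ therefore satisfies
$$\mathbb E[e^{\theta\Gamma}\mid\text{history at its start}]\le C_0, \tag{20}$$
where $C_0\ge1$ does not depend on $n$.

**Step 2: Cost of a round.** Fix a plant $i$ of class $g$ and a round $b\ge1$. Let $V_b$ be the sum of $c_g(\phi_{i,k+1})$ over the slots $k$ of this round.

Let $b-j$ be the last round before $b$ in which the counter of plant $i$ was reset. Time zero counts as a reset in an empty round $0$. Then $1\le j\le\min\{\tau_g,b\}$, and the following event occurs:
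$$E_j=\{\text{plant }i\text{ fails in rounds }b-j+1,\dots,b-1\}.$$

Throughout round $b$, the loop age is at most the time elapsed since the start of round $b-j$. Let $\Gamma^{(j)}$ be the total length of all rescues of the group in rounds $b-j,\dots,b$. Summing the geometric bound (4) gives
$$\mathbb EV_b\le C\sum_{j=1}^{\min\{\tau_g,b\}}e^{\theta_g(j+1)L}\,\mathbb E\big[\mathbf 1_{E_j}e^{\theta\Gamma^{(j)}}\big]. \tag{21}$$

**Step 3: A change of measure.** Rescues of other plants delay plant $i$, and these delays may depend on its channel history. We handle the dependence as follows. Fix $j$. For each round in $b-j,\dots,b$ and each plant in the order of rescue, let $\Gamma$ be the length of its rescue, with $\Gamma=0$ if there is none. Define
$$\mathcal L=\prod\frac{e^{\theta\Gamma}}{\mathbb E[e^{\theta\Gamma}\mid\text{history at its start}]} .$$
This is a finite product of factors with conditional mean one, so it is the density of a probability measure $\tilde{\mathbb P}$.

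Whether a rescue takes place is known at its start. Each denominator is thus equal to one if there is no rescue, and at most $C_0$ otherwise. If $Y$ is the number of rescues in these rounds, then
$$\mathbb E\big[\mathbf 1_{E_j}e^{\theta\Gamma^{(j)}}\big]\le\tilde{\mathbb E}\big[\mathbf 1_{E_j}C_0^{Y}\big]. \tag{22}$$

The conditional law of a frame, given the history at its start, is the same under $\tilde{\mathbb P}$ as under $\mathbb P$. Indeed, earlier factors of $\mathcal L$ are then known, and later factors have conditional mean one. So under $\tilde{\mathbb P}$, given that history, the plants fail independently, and a plant of class $g'$ fails with probability at most $q_{g'}$.

Revealing the failure indicators one at a time couples them below *independent* Bernoulli variables with these parameters. The expectation of any increasing function of the indicators is therefore at most its value for the independent variables.

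**Step 4: Rescues are rare.** Two rescues of a class-$g'$ plant are at least $\tau_{g'}$ rounds apart. The ratios $\tau_g/\tau_{g'}$ are bounded uniformly in $n$. Hence each plant contributes at most a constant $n_0$ to $Y$.

A plant $i'$ of class $g'$ contributes only on the event $O_{i'}$ that it has $\tau_{g'}$ consecutive failures ending in one of the rounds $b-j,\dots,b$. Thus
$$\mathbf 1_{E_j}C_0^Y\le C_0^{n_0}\,\mathbf 1_{E_j}\prod_{i'\ne i}\big(1+C_0^{n_0}\mathbf 1_{O_{i'}}\big).$$
The right side is increasing in the failure indicators. For the independent variables, $E_j$ has probability $q_g^{j-1}$, and by (11), $O_{i'}$ has probability at most $(\tau_g+1)n^{-1-\varepsilon}$. Since $\tau_g=O(\ln n)$,
$$\tilde{\mathbb E}\big[\mathbf 1_{E_j}C_0^Y\big]\le C_0^{n_0}q_g^{j-1}\big(1+C_0^{n_0}(\tau_g+1)n^{-1-\varepsilon}\big)^n\le Cq_g^{j-1}. \tag{23}$$

**Step 5: Summation.** We have $e^{\theta_gL}\le q_g^{-\kappa'}$ and $q_g^{-\tau_g}\le n^{1+\varepsilon}/q_g$. Combining (21)–(23), uniformly in $b$,
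$$\mathbb EV_b\le C\sum_{j=1}^{\tau_g}\big(e^{\theta_gL}q_g\big)^j\le C\,(\ln n)\,n^{(1+\varepsilon)(\kappa'-1)^+}. \tag{24}$$
The first $T$ slots lie within the first $T$ rounds. By Lemma 1, the average cost of plant $i$ is therefore at most a constant times the right side of (24). Since $\varepsilon$ is arbitrary, (9) follows. ∎

## Appendix C: Proof of Theorem 2

For a two-sided sequence $(a_k)\in\{1,2\}^{\mathbb Z}$, define
$$\Psi_T=\sum_{j=0}^{T-1}\Delta(j)\,f(a_{-j}\cdots a_{-1}),\qquad \Psi=\lim_{T\to\infty}\Psi_T,$$
where $f=1$ on the empty word. The function $\Psi_T$ is continuous and at most $c(T)$. It equals $\mathbb E\,c(\min\{\phi,T\})$ for a plant whose last $T$ slots follow $a_{-T}\cdots a_{-1}$.

### A. Lower Bound

Fix $T$ and $\varepsilon$. Apply Lemma 2, with $I$ the set of all plants, to the finitely many words of length $T$ and pairs $(d,s)$ with $\pi(d,s)>0$. With probability $1-o(1)$ as $N\to\infty$, the cost $Z_t$ is at least $(1-\varepsilon)$ times $\Psi_T$ evaluated on the word actually used before slot $t$. The error is uniform over $t\ge T$ and over policies.

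Extend the schedule arbitrarily to negative times. The time averages of the laws of its shifts have a weak limit point, which is shift-invariant. It follows that
$$\liminf_{N\to\infty}J_N\ge\min_\nu\int\Psi_T\,d\nu,$$
where $\nu$ ranges over the compact set of shift-invariant probability measures.

Let $\nu^*$ be a weak limit point of the minimizers as $T\to\infty$. Since $\Psi_T$ increases with $T$, we have $\int\Psi_T\,d\nu^*\le\liminf_NJ_N$ for every $T$. Monotone convergence gives
$$\psi\triangleq\int\Psi\,d\nu^*\le\liminf_{N\to\infty}J_N. \tag{25}$$

If $\kappa\ge1$, every word satisfies $f(\mathbf a)\ge\pi_0e^{-h|\mathbf a|}$. By (4), each term of $\Psi$ is then at least a positive constant, so $J_N\to\infty$. As $J_N\le J(\mathbf a)$ for every frame, both sides of (12) are infinite in this case.

If $\kappa<1$, then $J_N$ is bounded by Theorem 1(i), and $\psi<\infty$.

### B. Approximation by Periodic Frames

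Let $v=1$ and $\kappa<1$. It remains to show that $\inf_{\mathbf a}J(\mathbf a)\le\psi$.

Give a word $\mathbf a$ the *weight* $\Delta(|\mathbf a|)f(\mathbf a)$. By (14), the cost of a periodic schedule is the total weight of the intervals ending in one period, divided by the period. One empty interval is counted per slot. The weight is within constant factors of
$$W(\mathbf a)=\|A^{|\mathbf a|}\|^2\,\bar f(\mathbf a),$$
and $W$ is submultiplicative under concatenation.

Draw a word of length $n$ from $\nu^*$. The intervals inside it have expected total weight at most $n\psi$. By shift invariance, the sum of $W$ over all its prefixes and suffixes has expectation at most $C\psi$. Markov's inequality therefore gives a word $\mathbf y$ of length $n$ for which these two sums are at most $(1+\varepsilon)n\psi$ and $C_\varepsilon$, respectively. Here $C_\varepsilon$ does not depend on $n$. In particular, $W(\mathbf y)\le C_\varepsilon$.

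Take a frame $\mathbf a_0$ with $\kappa(\mathbf a_0)<1$. Then $W(\mathbf a_0^j)\to0$, so there is a word $\mathbf z$, independent of $n$, with $C_\varepsilon W(\mathbf z)\le1/2$.

Now repeat the frame $\mathbf y\mathbf z$. An interval that is not inside a single copy of $\mathbf y$ or $\mathbf z$ consists of a suffix of one copy, zero or more complete copies, and a prefix of another copy. The sums of $W$ over these suffixes and prefixes are bounded independently of $n$. The complete copies contribute a convergent geometric series, because $W(\mathbf y)W(\mathbf z)\le1/2$. The intervals inside $\mathbf z$ contribute a constant. Hence
$$J(\mathbf y\mathbf z)\le(1+\varepsilon)\psi+O(1/n).$$
Letting $n\to\infty$ and $\varepsilon\to0$, and using (25), proves (12). ∎

## Appendix D: Proof of Theorem 4

A controller with $N$ channels can imitate one with $M$ channels. It ignores the unserved sensors and sends null packets to the unserved actuators. The lower bound thus follows from Theorem 1(ii).

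For the upper bounds, choose $\mathbf a$ and $\theta_g$ as in Appendix B, and let $\theta=\max_g\theta_g$. Choose $j_0$ with $q_g^{j_0}\le4^{-r}$ for every $g$. Split the plants into $r$ batches of at most $M$ plants. A *pass* serves the batches in turn with the frame $\mathbf a^{j_0}$, and takes $L_0=rj_0L$ slots.

Given the history, a pass leaves more than $M$ loops unclosed with probability at most $2^N4^{-rM}\le2^{-N}$. Begin each round with a *screening*, which repeats passes until one of them leaves at most $M$ loops unclosed. For large $N$, the length $\Gamma_0$ of the screening satisfies
$$\mathbb E[e^{\theta\Gamma_0}\mid\text{history at its start}]\le\frac{e^{\theta L_0}}{1-2^{-N}e^{\theta L_0}}\le2e^{\theta L_0}\triangleq C_1 .$$

The plants left unclosed by the last pass are then served together with the frame $\mathbf a^{j_1}$. A plant fails in the round if it is one of these and its loop again does not close. Given the history at the start of this frame, failures are independent and have probability at most $q_g^{j_1}$. Counters and rescues operate as before, with $q_g^{j_1}$ in place of $q_g$ in (11). A rescue needs only one channel.

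Repeat Steps 2–5 of Appendix B, including in $\mathcal L$ one factor for each screening. This multiplies the $j$th term by at most $C_1^{j+1}$. The bound (24) then holds with $\kappa'$ replaced by
$$\kappa''=\max_g\frac{\theta_gj_1L+\ln C_1}{j_1\ln(1/q_g)}.$$
Since $C_1$ does not depend on $j_1$, we have $\kappa''\to\kappa'$ as $j_1\to\infty$. This proves the upper bound under (10).

If $\kappa<1$, choose the parameters so that $\kappa''<1$ and omit the rescues, so that (10) is not needed. The sum over $j$ then has no cutoff $\tau_g$, but it is bounded by a convergent geometric series. ∎
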